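\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof of a Markov basis for several tables]{A short proof of the Markov basis for several tables under quasi-independence and quasi-symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bocci and Rapallo gave a Markov basis for testing whether several square contingency tables share one quasi-independence or quasi-symmetry model. We prove their result by finding one cycle in a directed graph and using induction on the sample size. The proof treats both models at once, starts from an arbitrary Markov basis for a single table, and uses no earlier theorem on Markov bases. Two examples give the moves explicitly.
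\end{abstract}

\maketitle

\section{Introduction}

Square contingency tables arise whenever the same subjects are classified twice on one scale, as in studies of rater agreement or social mobility. Quasi-independence and quasi-symmetry are two standard log-linear models for such data, see \cite{caussinus} and \cite{bishop}. Exact tests for them can be carried out with the algorithm of Diaconis and Sturmfels \cite{ds}, which needs a Markov basis as input. For a single table, Markov bases are described in \cite{aoki-takemura} for quasi-independence and in \cite[Sect.~6.2]{dss} for quasi-symmetry.

To compare several tables, Bocci and Rapallo \cite{br} introduced a model $M_0$ under which all the tables follow a common quasi-independence or quasi-symmetry model. Their main result \cite[Proposition 3.2]{br} is a Markov basis for $M_0$. It consists of the moves for one table, with their rows spread over the layers, and of swaps between two layers. Their proof reduces the $\ell_1$ distance between two tables. It treats the diagonal separately, calls on the description of the two single-table bases by loops, and then adjusts the layers of a loop through a preliminary move.

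The simplest earlier route that we know goes through Segre products, of which $M_0$ is an instance. Markov bases for these are given by Sullivant \cite[Corollary 2.10]{sullivant} and, with an elementary proof, by Hara, Takemura and Yoshida \cite[Theorem 2]{hty}; see also \cite{rauh}. In \cite{hty} one lifts moves one at a time until the margins agree, and then applies the theorem that basic moves connect two-way tables with fixed margins. A lifted move need not keep each row in one layer (see Remark \ref{rem-segre}). To obtain the result of \cite{br} in this way, one therefore also uses the description of the basis by loops for each of the two models.

In this paper we give a direct proof, which needs neither the theorem on two-way tables, nor the two descriptions by loops, nor any estimate of distances. A directed cycle selects a subtable with at most one observation in each row. A whole path starting from this subtable is lifted by a single linear map, whatever its moves are. After at most one swap, an observation can be cancelled.

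The ingredients have well-known sources. Moving observations while keeping their layers is the lifting idea of \cite{sullivant} and \cite{hty}. Cycles in a bipartite graph are the usual origin of loops, as in \cite{aoki-takemura}. Indexing the cells of a quasi-symmetry table by rows and unordered pairs is familiar from paired comparisons \cite{fienberg-larntz}. Cancelling a common observation is standard in the theory of minimal Markov bases \cite{takemura-aoki}, \cite{ckt}. Our contribution is the short proof obtained by combining them.

In Sect.~\ref{one-table} we put the two models in a common form and prove the only lemma we need. Sect.~\ref{several} contains the theorem and its proof. In Sect.~\ref{examples}, which is not used in the proof, we list the moves for each model.

\section{Fibers for quasi-independence and quasi-symmetry}\label{one-table}

A table is an array of non-negative integers indexed by a finite set of cells. We write $e_x$ for the table with a single count in the cell $x$. A table of sample size $N$ is a sum of $N$ such unit tables, which we call its observations. Inequalities between tables are meant cell by cell.

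Let $A$ be a model matrix. Two tables $U,V$ lie in the same fiber if $A^tU=A^tV$, and a move is an integer array $m$ with $A^tm=0$. Given a set ${\mathcal M}$ of moves, a path is a sequence of tables whose consecutive differences belong to $\pm{\mathcal M}$. The set ${\mathcal M}$ is a Markov basis if any two tables in the same fiber are joined by a path.

On the set of cells ${\mathcal X}=\{1,\ldots,I\}^2$, both of our models have the form
\[
\log(p_{i,j})=\mu+\alpha_i+\beta_j+\gamma_{i,j}\, .
\]
Under quasi-independence $\gamma_{i,j}=0$ for $i\ne j$, so a fiber is specified by the row sums, the column sums and the diagonal entries. Under quasi-symmetry $\gamma_{i,j}=\gamma_{j,i}$, so a fiber is specified by the row sums, the column sums and the sums $U_{i,j}+U_{j,i}$. We color the cells as follows:
\begin{itemize}
\item for quasi-independence, an off-diagonal cell $(i,j)$ has color $j$, and each diagonal cell has a color of its own;
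\item for quasi-symmetry, the cell $(i,j)$ has color $\{i,j\}$.
\end{itemize}
Then, in both models,
\begin{equation}\label{fiber}
\text{a fiber is specified by the total of each row and the total of each color.}
\end{equation}
For quasi-independence this is immediate. For quasi-symmetry the column sums are redundant, because $\sum_j U_{j,i}=\sum_j(U_{i,j}+U_{j,i})-\sum_j U_{i,j}$.

\begin{lemma}\label{cycle}
Let $U,V$ be nonzero tables in the same fiber. There are nonzero tables $P\le U$ and $Q\le V$ which lie in a common fiber and have at most one observation in each row.
\end{lemma}

\begin{proof}
Take the rows and the colors as the vertices of a directed graph. For each observation of $U$ draw an arc from its row to its color, and for each observation of $V$ draw an arc from its color to its row. By \eqref{fiber}, every vertex has as many outgoing as incoming arcs. A walk starting along any arc can thus be continued until it first repeats a vertex, and this gives a directed cycle, possibly of length two. Let $P$ and $Q$ consist of the observations of $U$ and of $V$, respectively, on this cycle. Each row or color on the cycle contains exactly one observation of $P$ and one of $Q$, and the other rows and colors contain none.
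\end{proof}

\section{A Markov basis for several tables under a common model}\label{several}

We now stack $H$ tables as the layers of a three-way table $u=(u_{x,h})$, where $x=(i,j)\in{\mathcal X}$ and $1\le h\le H$. The sum of the layers is denoted by $\bar u$. Let $A$ be the model matrix of quasi-independence or of quasi-symmetry.

\begin{definition}[\cite{br}]
The model $M_0$ is the log-linear model whose sufficient statistic consists of $A^t\bar u$ and of the layer totals $\sum_x u_{x,h}$, $h=1,\ldots,H$.
\end{definition}

For a function $\lambda:\{1,\ldots,I\}\to\{1,\ldots,H\}$, let $S_\lambda$ be the linear map which places row $i$ of a two-way array in layer $\lambda(i)$:
\[
S_\lambda e_{i,j}=e_{i,j,\lambda(i)}\, .
\]
Let ${\mathcal M}$ be any Markov basis for $A$, and let ${\mathcal M}_0$ be the set of the following arrays:
\begin{itemize}
\item[type 1:] $S_\lambda m$, for all $m\in{\mathcal M}$ and all $\lambda$;
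\item[type 2:] the swaps $e_{x,k}+e_{y,h}-e_{x,h}-e_{y,k}$, for all cells $x\ne y$ and layers $h\ne k$.
\end{itemize}
These are moves for $M_0$. Indeed, the layers of $S_\lambda m$ add up to $m$, and each has total zero because each row of $m$ does. A swap changes neither $\bar u$ nor the layer totals.

\begin{theorem}[{\cite[Proposition 3.2]{br}}]\label{main}
For all $I$ and $H$, and for every Markov basis ${\mathcal M}$ of quasi-independence or quasi-symmetry, the moves in ${\mathcal M}_0$ form a Markov basis of $M_0$.
\end{theorem}

\begin{proof}
Let $u,v$ lie in the same fiber of $M_0$. We join them by induction on their sample size $N$, the case $N=0$ being trivial. For $N>0$, take $P\le\bar u$ and $Q\le\bar v$ from Lemma \ref{cycle}.

For each observation $(i,j)$ of $P$, choose a layer $\lambda(i)$ with $u_{i,j,\lambda(i)}>0$. These choices do not conflict, since the observations lie in different rows. Define $\lambda$ arbitrarily on the other rows. Then $w=u-S_\lambda P\ge0$. Since ${\mathcal M}$ is a Markov basis, there is a path from $P$ to $Q$. The map $T\mapsto w+S_\lambda T$ turns it into a path of type 1 moves from $u$ to $u'=w+S_\lambda Q$.

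Pick a cell $x$ with $Q_x>0$. Then $u'_{x,h}>0$ and $v_{x,k}>0$ for some layers $h,k$. If $u'_{x,k}>0$, put $u''=u'$. Otherwise $h\ne k$, and $u'_{y,k}>0$ for some $y\ne x$, because layer $k$ has the same total in $u'$ as in $v$. One swap then takes $u'$ to
\[
u''=u'+e_{x,k}+e_{y,h}-e_{x,h}-e_{y,k}\ge 0\, .
\]
In either case $u''-e_{x,k}$ and $v-e_{x,k}$ are tables of sample size $N-1$ in the same fiber. Join them by induction, and add $e_{x,k}$ to every table of the path. This joins $u''$ to $v$.
\end{proof}

\begin{remark}
The proof uses only property \eqref{fiber}, for an arbitrary coloring of an arbitrary finite set of cells arranged in rows. It therefore also covers rectangular tables under quasi-independence with any set of fixed cells, and structural zeros common to all layers, which are simply deleted from ${\mathcal X}$.
\end{remark}

\begin{remark}
In \cite{br} the swaps are printed for $x=(i_1,j_1)$ and $y=(i_2,j_2)$ with $i_1<i_2$ and $j_1<j_2$. All pairs of distinct cells are meant: they are used in the proof given there, and they are included in the numbers of moves reported there, see Sect.~\ref{ex-qs}. With the printed restriction the statement would be false. The two tables $e_{1,1,1}+e_{1,2,2}$ and $e_{1,1,2}+e_{1,2,1}$ form a whole fiber, and their difference is a swap within one row, which is not of type 1.
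\end{remark}

\begin{remark}\label{rem-segre}
Theorem \ref{main} does not hold for every base model with fixed row sums, so the general results on Segre products do not suffice by themselves. Take one row with cells $1,2,3$, the statistic $(\sum_jU_j,\sum_j jU_j)$, and the Markov basis $\{\pm(1,-2,1)\}$. If two layers contain one observation each, no move of type 1 can be applied. Swaps preserve $\bar u$, so $e_{2,1}+e_{2,2}$ is not joined to $e_{1,1}+e_{3,2}$. Lemma \ref{cycle} is what excludes this obstruction.
\end{remark}

\section{Examples}\label{examples}

To run an exact test one needs a specific basis ${\mathcal M}$. We show here how the known bases of \cite{dss} and \cite{aoki-takemura} also come from Lemma \ref{cycle}.

The nonzero differences $Q-P$ given by the cycles in its proof form a Markov basis for $A$: move from $U$ to $U-P+Q$, and join $U-P$ to $V-Q$ by induction on the sample size. In both models a row and a color share at most one cell, so a cycle through a single row has $P=Q$. It remains to consider cycles through distinct rows $i_1,\ldots,i_r$, in this order, with $r\ge2$. Indices are taken modulo $r$.

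\subsection{Quasi-symmetry}\label{ex-qs}

The color between the rows $i_s$ and $i_{s+1}$ must be $\{i_s,i_{s+1}\}$. The colors on a cycle are distinct, so $r\ge3$, and the moves are
\begin{equation}\label{symloop}
Q-P=\sum_{s=1}^r\left(e_{i_{s+1},i_s}-e_{i_s,i_{s+1}}\right).
\end{equation}
Each of them gives $H^r$ moves of type 1. Up to sign, the number of moves in ${\mathcal M}_0$ is therefore
\[
\sum_{r=3}^I\binom{I}{r}\frac{(r-1)!}{2}\,H^r+\binom{I^2}{2}\binom{H}{2}\, .
\]
For $H=2$ this is $704+300=1004$ when $I=5$, and $80+120=200$ when $I=4$. These are the numbers reported in \cite{br} for the rater agreement data and the social mobility data, respectively.

\subsection{Quasi-independence}

A diagonal color meets only one row, so the colors on the cycle are distinct columns $j_1,\ldots,j_r$. Hence
\[
P=\sum_{s=1}^r e_{i_s,j_s}\, ,\qquad Q=\sum_{s=1}^r e_{i_{s+1},j_s}\, ,
\]
with all cells off the diagonal. Such a move $Q-P$ is an off-diagonal loop of degree $r$. Suppose that $j_t\ne i_1$ for some $1<t<r$. Then we can go from $P$ to $Q$ through the table
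\[
e_{i_1,j_t}+\sum_{s<t}e_{i_{s+1},j_s}+\sum_{s>t}e_{i_s,j_s}
\]
by two off-diagonal loops of the smaller degrees $t$ and $r-t+1$, so $Q-P$ can be discarded. After a rotation of the indices this is always possible, unless $r=2$, or $r=3$ and $j_{s+1}=i_s$ for all $s$. In the latter case $Q$ is the transpose of $P$. Thus in Theorem \ref{main} one may take for ${\mathcal M}$ the off-diagonal loops of degree $2$ together with the moves \eqref{symloop} with $r=3$.

\end{document}
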